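# Minimax Tests of Constant Returns to Scale for Convex Technologies with Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kneip, Simar and Wilson (2016) test constant returns to scale (CRS) by comparing data envelopment analysis (DEA) estimates from two random halves of a sample. We determine how small a departure from CRS can be detected by any test. The technology is convex, with $d\ge3$ inputs and outputs in total, and is observed on a fixed window of firm sizes and input-output ratios. On the window the frontier is Lipschitz, and the unknown density is bounded away from zero and Hölder smooth of order $\beta\ge1$. Departures are measured by mean scale inefficiency. If $\beta>(d-2)/2$, the minimax separation rate is $n^{-(d+2)/(2d)}$ against non-increasing or non-decreasing returns. Against arbitrary variable returns it is $n^{-(d+6)/(4d)}$, up to a factor $(\log n)^{1/4}$ when $d=3$. These rates are faster than $n^{-1/2}$ and $n^{-1/4}$, respectively, in every dimension. One test attains both, without sample splitting or resampling, and its asymptotic size is controlled uniformly. For every $\beta\ge1$ the test detects departures smaller than the DEA estimation error by a power of $n$. We also show that the two rates above require smoothness growing linearly with $d$.

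**Keywords:** DEA, returns to scale, hypothesis test, minimax separation rate, convex hull, martingale.

## 1 Introduction

Data envelopment analysis (DEA) measures a firm against the boundary of a set that envelops the observed input-output pairs. The set may be a convex cone, as in Charnes et al. (1978), or a general convex set, as in Banker et al. (1984). Choosing between them amounts to deciding whether returns to scale are constant (CRS) or variable (VRS). The question is also of direct economic interest, since it concerns whether firms can become more productive by changing their size.

Several tests are available. Banker (1996) and Simar and Wilson (2002, 2011) compare CRS and VRS estimates from the whole sample, and Rønn-Nielsen et al. (2019) use permutations. Kneip et al. (2016) supplied a limit theory in a general nonparametric model. They found that the full-sample difference of mean efficiencies is degenerate at the root-$n$ scale. They therefore compute the two means from random halves of the sample and apply the central limit theorems of Kneip et al. (2015). Simar and Wilson (2020) combine many such splits, and Kneip et al. (2026) dispense with convexity.

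With $d$ inputs and outputs in total, the split-sample difference of Kneip et al. (2016) has a standard error of order $n^{-1/2}$ for $d\le5$ and $n^{-2/d}$ for $d\ge6$. The latter is also the error of the CRS-DEA estimator (Park et al., 2010). One might suspect that departures from CRS below this level are invisible. To our knowledge, neither a lower bound for this testing problem nor a uniform guarantee of power has been established.

This paper provides both. We work on a fixed window of sizes and input-output ratios, where the frontier is concave and Lipschitz and the density is bounded away from zero. When the density has Hölder smoothness $\beta\ge1$ with $\beta>(d-2)/2$, the smallest detectable mean scale inefficiency is of order $n^{-\kappa}$, with $\kappa$ given in Table 1. The first row is shown for comparison. It rests on different assumptions, namely a smoother frontier and only one derivative for the density.

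**Table 1: Exponents $\kappa$**

| | $d=3$ | $4$ | $5$ | $6$ | $8$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| Split-sample standard error | 1/2 | 1/2 | 1/2 | 1/3 | 1/4 | 0 |
| Arbitrary VRS, $(d+6)/(4d)$ | 3/4* | 5/8 | 11/20 | 1/2 | 7/16 | 1/4 |
| One-sided alternatives, $(d+2)/(2d)$ | 5/6 | 3/4 | 7/10 | 2/3 | 5/8 | 1/2 |

\*The upper and lower bounds differ by $(\log n)^{1/4}$.

Our starting point is Theorem 3.1 of Kneip et al. (2016), by which the VRS-DEA estimator adapts to CRS. We prove a version of that result which is stable under departures from CRS, and use it to bound the noise of a full-sample statistic.

The bias is removed by adding a term for each vertex of the hull. This device is due to Baldin and Reiß (2016) for the volume of a convex body and to Reiß and Selk (2017) for Hölder and monotone boundaries. Last and Molchanov (2022) give its general form. Reiß and Wahl (2019) use it to test whether a Hölder boundary equals a given function, with known intensity. In our problem both the frontier and the density are unknown under the null. The exponent $(d+6)/(4d)$ comes from an inequality linking the curvature of the frontier along rays to the speed at which returns to scale can change between rays.

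Section 2 gives the model. Section 3 constructs the test and states its size and power, and Section 4 gives the lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2 A Statistical Model

Let $\Psi\subset\mathbb R_+^{p+q}$ be a closed, convex, freely disposable production set, with inputs $x$ and outputs $y$. Put $d=p+q\ge3$ and $k=d-2$. Take the first input as the measure of size, and define

$$t=1/x^1,\qquad w=(x^2,\dots,x^p,y^1,\dots,y^{q-1})/x^1,\qquad v=y^q/x^1. \tag{2.1}$$

A similar normalization appears in the appendix of Kneip et al. (2016). The map (2.1) preserves convexity, and it sends rays from the origin to lines parallel to the $t$-axis.

Fix a box of values of $(t,w)$, called the *window*. After increasing affine changes of these coordinates, it is $\mathcal B=[-1,1]\times[0,1]^k$. Let $g(t,w)$ be the largest feasible $v$, and put

$$K=\{(t,w,v):(t,w)\in\mathcal B,\ 0\le v\le g(t,w)\}.$$

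Firms outside the window are not used, and their distribution is unrestricted. Fix $\beta\ge1$ and $L\ge1$, and let $J=\lceil\beta\rceil$.

**Assumption 2.1.** *On $\mathcal B$, the function $g$ is concave and $L$-Lipschitz, and $1/L\le g\le L$.*

**Assumption 2.2.** *The $n$ observations are iid. Over the window, their law in the coordinates $z=(t,w,v)$ has a density $f$ supported on $K$, with $1/L\le f\le L$ on $K$. The partial derivatives of $f$ up to order $J-1$ are bounded by $L$. Those of order $J-1$ are Hölder continuous on $K$ with exponent $\beta-J+1$ and constant $L$.*

The frontier need not be differentiable, so piecewise linear technologies are included. Inefficiency may depend on both size and mix.

Let $\mathcal P$ be the class of distributions satisfying both assumptions. The null hypothesis $\mathcal P_0$ of CRS on the window is that $g$ does not depend on $t$. Let $\mathcal P_1\subset\mathcal P$ be the class of one-sided alternatives. In it, $g(\cdot,w)$ is non-decreasing for all $w$ (non-increasing returns) or non-increasing for all $w$ (non-decreasing returns). The former holds whenever $0\in\Psi$.

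The frontier attained at the best size in the window is $g^*(w)=\max_t g(t,w)$, and $g/g^*$ is scale efficiency in the direction of $y^q$. We measure departures from CRS by

$$\Delta=\int_{\mathcal B}\{g^*(w)-g(t,w)\}\,dt\,dw. \tag{2.2}$$

Under the assumptions, $\Delta$ is within constant factors of the mean of $1-g/g^*$ over the firms in the window.

## 3 Testing Returns to Scale with the Full Sample

### 3.1 Correcting the bias of the VRS estimator

Let $\widehat K$ be the convex hull of $\mathcal B\times\{0\}$ and the observations in $K$, and let $\widehat g$ be its upper boundary. This is the VRS-DEA frontier on the window, except that feasibility of $v=0$ is the only disposability imposed. Let $\mathcal V$ be the set of observations that are vertices of $\widehat K$.

Each vertex $z$ accounts for a volume of about $1/(nf(z))$ missed by the hull, so we need to estimate $1/f(z)$. Let $o$ be the centroid of $\widehat K$, and put

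$$R(z,s)=(1-s)z+s\{o+(\widehat K-o)/(2d)\}.$$

Write $|R|$ for the volume of a set $R$ and $\#R$ for the number of observations in it. With $\ell=n^{-1/d}\log n$, $\ell_1=\ell$ and $\ell_2=4J\ell$, define

$$\widehat u_j(z)=\sum_{i=1}^J(-1)^{i-1}\binom Ji\frac{n\,|R(z,i\ell_j)|}{1+\#R(z,i\ell_j)},\qquad j=1,2. \tag{3.1}$$

The binomial weights extrapolate to $s=0$. The two estimates use disjoint layers of the hull.

For a weight function $\psi(t)$, we estimate $\Lambda(\psi)=n\int_{\mathcal B}\psi g$ and the variance of its estimator by

$$\widehat\Lambda(\psi)=n\int_{\mathcal B}\psi\,\widehat g+\sum_{z\in\mathcal V}\psi(t_z)\widehat u_1(z),\qquad \widehat\Sigma(\psi)=\sum_{z\in\mathcal V}\psi(t_z)^2\widehat u_1(z)^2, \tag{3.2}$$

where $t_z$ is the first coordinate of $z$. We use $\psi_1=t$, $\psi_2=-t$ and $\psi_3=1/3-t^2$. Each integrates to zero, so $\Lambda(\psi_j)=0$ under CRS. For the same reason, the integral in (3.2) is a size-weighted difference between the VRS and CRS estimates.

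### 3.2 Test statistics

Put

$$m=\lceil n^{1/d}\rceil,\qquad M=m^k,\qquad \sigma=\max\{M^{1/2},\,M\ell^\beta\log n\}. \tag{3.3}$$

Under CRS the number of vertices is of order at most $M$, and $\sigma$ bounds the order of the noise and bias in (3.2). Define

$$\widehat\tau_j=\widehat\Lambda(\psi_j)/\sigma-\widehat\Sigma(\psi_j)/(2\sigma^2),\qquad j=1,2,3. \tag{3.4}$$

Increasing returns at some mixes can offset decreasing returns at others, so a fourth statistic is needed. Divide $[0,1]^k$ into $M$ cubes of side $1/m$, and let $\mathcal I$ be the set of cubes that do not touch the boundary. Let $\mathcal V_I$ be the set of vertices whose $w$ lies in $I$. Put

$$\widehat a_{I,j}=n\int_{[-1,1]\times I}t\,\widehat g+\sum_{z\in\mathcal V_I}t_z\widehat u_j(z),\qquad \widehat Q_I=\widehat a_{I,1}\widehat a_{I,2}-\sum_{z\in\mathcal V_I}t_z^2\,\widehat u_1(z)\widehat u_2(z),$$

and

$$\widehat\tau_4=\sum_{I\in\mathcal I}\Big\{\frac{\widehat Q_I}{\sigma}-\frac12\min\Big(\frac{\widehat Q_I^2}{\sigma^2},\frac1{16}\Big)\Big\}. \tag{3.5}$$

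For a level $\alpha\in(0,1)$, **the test rejects CRS if $\max_{j\le4}\widehat\tau_j\ge\log(4/\alpha)$.** It is a non-random, symmetric function of the data. It uses $\beta$, but not $L$, $f$ or $g$.

### 3.3 Size and power

**Theorem 3.1.** *Let $d\ge3$ and $\beta\ge1$. Under Assumptions 2.1 and 2.2, the test has the following properties.*

*(i) $\limsup_n\sup_{P\in\mathcal P_0}P(\text{reject})\le\alpha$.*

*(ii) Its power tends to one along every sequence in $\mathcal P_1$ with $n\Delta/\sigma\to\infty$.*

*(iii) Its power tends to one along every sequence in $\mathcal P$ with $n\Delta/\sqrt{M\sigma}\to\infty$.*

The proof is in Section A.4. If $\beta>(d-2)/2$, then $\sigma=\sqrt M$ for large $n$, and

$$\sigma/n\asymp n^{-(d+2)/(2d)},\qquad \sqrt{M\sigma}/n\asymp n^{-(d+6)/(4d)}. \tag{3.6}$$

If $1\le\beta\le(d-2)/2$, the two rates are $n^{-(2+\beta)/d}$ and $n^{-(2+\beta/2)/d}$, up to powers of $\log n$. Both are still polynomially faster than $n^{-2/d}$.

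The reason for (iii) is as follows. The statistic $\widehat\tau_3$ detects curvature of $g$ in $t$, which cannot cancel across mixes because $g$ is concave. If this curvature is small, concavity forces the mixed derivatives of $g$ to be small. The slope in $t$ then varies little within the cubes, and $\widehat\tau_4$ detects it whatever its sign.

The critical value above is conservative. For strongly curved frontiers, the statistics (3.2) can also be referred to the normal distribution.

**Theorem 3.2.** *Let $d\ge3$, $\beta\ge1$ and $\beta>(d-2)/2$. Fix $P\in\mathcal P_0$ for which $g(w)$ is twice continuously differentiable with negative definite Hessian. Then, for $j=1,2,3$, $\widehat\Sigma(\psi_j)$ is of exact order $M$ in probability, and*

$$\widehat\Lambda(\psi_j)\big/\widehat\Sigma(\psi_j)^{1/2}\xrightarrow{\mathcal L}N(0,1).$$

The proof is in Section A.5. Thus the weighted, bias-corrected, full-sample difference $\widehat\Lambda(\psi_j)/n$ is non-degenerate at the scale $n^{-1/2-1/d}$.

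## 4 Limits on the Power of Any Test

Say that $\varepsilon_n>0$ is *undetectable in* $\mathcal Q\subset\mathcal P$ if every sequence of tests, randomized or not, satisfies

$$\inf_{P\in\mathcal Q:\ \Delta\ge\varepsilon_n}P(\text{reject})\le\sup_{P\in\mathcal P_0}P(\text{reject})+o(1).$$

**Theorem 4.1.** *Let $d\ge3$ and $\beta\ge1$, and let $L$ be sufficiently large.*

*(i) If $\varepsilon_n=o(n^{-(d+2)/(2d)})$, then $\varepsilon_n$ is undetectable in $\mathcal P_1$.*

*(ii) If $d\ge4$ and $\varepsilon_n=o(n^{-(d+6)/(4d)})$, or if $d=3$ and $\varepsilon_n=o(n^{-3/4}(\log n)^{-1/4})$, then $\varepsilon_n$ is undetectable in $\mathcal P$.*

*(iii) If $\varepsilon_n=o(n^{-2(2+\beta)/d})$, then $\varepsilon_n$ is undetectable in $\mathcal P_1$, and hence in $\mathcal P$.*

*Parts (i) and (ii) remain true when the data are known to be uniform on $K$.*

The proof is in Section A.6. Combining Theorems 3.1 and 4.1 gives the main result.

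**Corollary 4.1.** *Under Assumptions 2.1 and 2.2, let $d\ge3$, $\beta\ge1$ and $\beta>(d-2)/2$, and let $L$ be sufficiently large. The minimax separation rate for testing CRS is $n^{-(d+2)/(2d)}$ against $\mathcal P_1$. Against $\mathcal P$ it is $n^{-(d+6)/(4d)}$ for $d\ge4$, and it lies between $n^{-3/4}(\log n)^{-1/4}$ and $n^{-3/4}$ for $d=3$.*

By Theorem 4.1(iii), no test attains the first rate if $\beta<(d-6)/4$, or the second if $\beta<(d-10)/8$.

## 5 Summary and Conclusions

Testing returns to scale is easier than estimating the frontier. With a sufficiently smooth density, one-sided departures from CRS are detectable below the root-$n$ scale in every dimension, and arbitrary departures below $n^{-1/4}$. Sample splitting is not needed for either conclusion.

Some questions remain. We have not closed the logarithmic gap for $d=3$, and the case $d=2$ is not covered. When $\beta<(d-2)/2$, our upper and lower exponents differ. The results concern a window on which the density is bounded below. They are also asymptotic: the constants in (3.1) were chosen to simplify the proofs, and we make no claim about performance in small samples.

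## Appendix A: Technical Details

Throughout, $n$ is large, and $c,C$ denote positive constants depending only on $d$, $\beta$, $L$ and the window. We use standard convex geometry (Schneider, 2014), the Mecke formula (Last and Penrose, 2017), and standard martingale theory (Jacod and Shiryaev, 2003).

### A.1: Consequences of concavity

Define

$$a(w)=\int_{-1}^1 t\,g\,dt,\qquad b(w)=\int_{-1}^1\psi_3\,g\,dt,\qquad a_I=n\int_Ia,\qquad b_I=n\int_Ib.$$

Put $A^2=\sum_{I\in\mathcal I}a_I^2$ and $B=n\int b=\Lambda(\psi_3)$. Also put $\rho=\rho(t)=(1-|t|)/2$ and

$$\bar g(t,w)=\tfrac12\{g(t+\rho,w)+g(t-\rho,w)\}\le g(t,w).$$

**Lemma A.1.** *(i) $b\ge0$, $B\le n\Delta$, and $\int(g-\bar g)\,dt\le12\,b(w)$.*

*(ii) In $\mathcal P_1$, $|\Lambda(\psi_1)|\ge n\Delta/3$.*

*(iii) $n\Delta\le C(\sqrt M\,A+B+\sqrt{MB})$.*

*Proof.* For (ii), suppose that $g$ is non-decreasing in $t$. Then $g^*-g$ is a non-negative mixture of the functions $(s-t)_+$ with $s\in[-1,1]$. Each of these has its centroid in $t$ at or below $-1/3$. Hence $a=-\int t(g^*-g)\,dt\ge\frac13\int(g^*-g)\,dt$. The other case is symmetric.

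For (i) and (iii) we may take $g$ smooth, since it is a uniform limit of smooth concave $L$-Lipschitz functions. Integration by parts gives

$$a=\tfrac12\int(1-t^2)g_t\,dt,\qquad b=\tfrac1{12}\int(1-t^2)^2|g_{tt}|\,dt. \tag{A.1}$$

Also $b=\int\psi_3(g-g^*)\,dt\le\int(g^*-g)\,dt$.

Fix $w$ and write $g(t,w)=g(0,w)+\theta t-\gamma(t)$, where $\theta=g_t(0,w)$ and $\gamma\ge0$. Taylor's formula gives

$$\int\gamma\,dt=\tfrac12\int(1-|t|)^2|g_{tt}|\,dt\le6b.$$

Now $g-\bar g\le\frac12\{\gamma(t+\rho)+\gamma(t-\rho)\}$, and the maps $t\mapsto t\pm\rho(t)$ have slope at least $1/2$. This proves (i).

Since $a=\frac23\theta-\int t\gamma\,dt$, we have

$$\int(g^*-g)\,dt\le2|\theta|+6b\le3|a|+24b. \tag{A.2}$$

Concavity gives $g_{tw_j}^2\le|g_{tt}|\,|g_{w_jw_j}|$, and the Lipschitz bound gives $\int_{\mathcal B}|g_{w_jw_j}|\le4L$. By (A.1) and the Cauchy–Schwarz inequality,

$$\int|\partial a/\partial w_j|\,dw\le(12LB/n)^{1/2}.$$

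For $I\in\mathcal I$, let $I^*$ be the concentric cube of side $3/m$. These cubes cover $[0,1]^k$ with bounded overlap. Poincaré's inequality gives

$$\int_{I^*}|a|\le3^k\Big|\int_Ia\Big|+\frac Cm\int_{I^*}|\nabla a|.$$

Sum over $I$, and use $\sum|a_I|\le\sqrt M A$ and $n/m^2\le M$. This gives $n\int|a|\le C(\sqrt MA+\sqrt{MB})$, and (iii) follows from (A.2). ∎

### A.2: The error of the hull

In Sections A.2–A.5 we replace the sample by a Poisson process $\Pi$ on $K$ with intensity $\lambda(dz)=nf(z)\,dz$. We first justify this.

For a convex body $\mathcal K$, let $\mathcal M_{\mathcal K}(z)=|(\mathcal K-z)\cap(z-\mathcal K)|$, the volume of the Macbeath region. Its use for random hulls goes back to Bárány and Larman (1988). By John's theorem, $K$ contains an ellipsoid centered at $z$ of volume at least $c\mathcal M_K(z)$. If each of its $2^d$ orthants contains an observation, then $z\in\widehat K$. In both the iid and Poisson models, therefore,

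$$P(z\notin\widehat K)\le2^d\exp\{-cn\mathcal M_K(z)\}. \tag{A.3}$$

Put $\ell_0=n^{-1/d}(\log n)^{1/2}$. An observation is a vertex only if it lies outside the hull formed without it. By (A.3), the expected number of vertices farther than $\ell_0$ from $\partial K$ is at most $Cn\exp\{-c(\log n)^{3/2}\}\to0$.

Fix $\varepsilon>0$. With probability tending to one, all our statistics are thus unchanged when the points farther than $\varepsilon$ from $\partial K$ are deleted. The binomial $(n,\pi)$ and Poisson $(n\pi)$ laws differ by at most $\pi$ in total variation (Barbour and Hall, 1984). So the laws of the remaining points differ by at most $C\varepsilon$ between the two models. Since $\varepsilon$ is arbitrary, the laws of the statistics differ by $o(1)$, uniformly over $\mathcal P$.

The next lemma is an anisotropic, integrated form of a packing bound of Arya et al. (2022, Theorem 4.2). Our proof uses a log-Laplace change of variables, as in Klartag (2006).

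**Lemma A.2.** *For a convex body $\mathcal K\subset\mathbb R^D$ and a box $\mathcal R=\prod_j[-r_j,r_j]$,*

$$\int_{\{z:\,z+\mathcal R\subset\mathcal K\}}\mathcal M_{\mathcal K}(z)^{-2}\,dz\le C_D/|\mathcal R|.$$

*Proof.* Let $h_z(y)=\max_{x\in\mathcal K}y'(x-z)$, and let $\mathcal K_z^\circ=\{h_z\le1\}$ be the polar of $\mathcal K-z$. Put $F(z)=\int e^{-h_z(y)}dy=D!\,|\mathcal K_z^\circ|$.

The polar of $(\mathcal K-z)\cap(z-\mathcal K)$ lies in $\mathcal K_z^\circ-\mathcal K_z^\circ$, whose volume is at most $4^D|\mathcal K_z^\circ|$ by the Rogers–Shephard inequality. By John's theorem, the product of the volumes of a symmetric body and its polar is at least $c_D$. Hence $F(z)\ge c_D/\mathcal M_{\mathcal K}(z)$.

The density $e^{-h_z}/F(z)$ has mean $\nabla\log F(z)$ and covariance $\nabla^2\log F(z)$. It is bounded by $1/F(z)$, so its entropy is at least $\log F(z)$. The normal law maximizes entropy for a given covariance, so

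$$\det\nabla^2\log F(z)\ge(2\pi e)^{-D}F(z)^2\ge c_D\,\mathcal M_{\mathcal K}(z)^{-2}.$$

By homogeneity, $h_z$ has mean $D$ under this density. If $z+\mathcal R\subset\mathcal K$, then $h_z(y)\ge r_j|y_j|$. So $\nabla\log F$ maps the domain of integration into $\prod_j[-D/r_j,D/r_j]$. It is injective because $\log F$ is strictly convex. A change of variables completes the proof. ∎

Let $G=\lambda(K\setminus\widehat K)$, and let $G_I$ be the part of this mass with $w\in I$.

**Lemma A.3.** *$EG\le C(M+B)$. Moreover $G_I\le Cb_I+G_I'$, where $\sum_{I\in\mathcal I}E(G_I')^{5/2}\le CM$.*

*Proof.* Put $e=(\bar g-\widehat g)_+$ and $G'_I=Ln\int_{[-1,1]\times I}e$. Lemma A.1(i) gives $G\le CB+Ln\int_{\mathcal B}e$ and $G_I\le Cb_I+G_I'$.

Fix $t\in(-1,1)$, and let $K_t\subset\mathbb R^{k+1}$ be the section of $K$ at $t$. If $0<v<\bar g(t,w)$, then $z=(t,w,v)$ is the midpoint of the two points

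$$\big(t\pm\rho,\ w,\ v\,g(t\pm\rho,w)/\bar g(t,w)\big)\in K.$$

The bipyramid with these apexes shows that $\mathcal M_K(z)\ge(2\rho/d)\mathcal M_{K_t}(w,v)$. By (A.3),

$$P\{\widehat g(t,w)<v\}\le C\{n\rho\,\mathcal M_{K_t}(w,v)\}^{-2}.$$

If $e(t,w)>y>0$, then $y<\bar g$, and $\widehat g<v$ for every $v\in[\bar g-y/2,\bar g-y/4]$. For such $v$ and $w\in[r,1-r]^k$, the section $K_t$ contains a box centered at $(w,v)$ with horizontal half-sides $c\min(y,r)$ and vertical half-side $y/8$. Averaging over $v$ and applying Lemma A.2 gives

$$E\big|\{w\in[r,1-r]^k:e(t,w)>y\}\big|\le C(n\rho)^{-2}y^{-2}\min(y,r)^{-k}. \tag{A.4}$$

Since $e\le L$, it follows that for $0<r\le y$,

$$E\int(e-y)_+\,dw\le Cr+C(n\rho)^{-2}y^{-1}r^{-k}. \tag{A.5}$$

Taking $r=y=(n\rho)^{-2/d}$ gives $E\int e\,dw\le C(n\rho)^{-2/d}$. This is integrable in $t$ because $d>2$. As $n^{1-2/d}\le M$, the first claim follows.

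Now take $r=1/m$ in (A.4), so that $\min(y,r)^{-k}\le y^{-k}+M$. Integrate against $y^{3/2}dy$ from $(n\rho)^{-2/d}$ to $L$, and use the trivial bound for smaller $y$. Since $d\ge3$,

$$E\int_{[r,1-r]^k}e^{5/2}\,dw\le C(n\rho)^{-5/d}+C(n\rho)^{-2}M\le Cn^{-5/d}\rho^{-2}.$$

As $\int\rho^{-4/5}dt<\infty$, Minkowski's inequality gives $E\int_{[r,1-r]^k}(\int e\,dt)^{5/2}dw\le Cn^{-5/d}$. Jensen's inequality on each cube then gives

$$\sum_IE(G'_I)^{5/2}\le C(n/M)^{5/2}M\,n^{-5/d}\le CM.\qquad∎$$

### A.3: A martingale and the estimated weights

The Markov property in the next lemma is known (Baldin and Reiß, 2016; Last and Molchanov, 2022). The martingale adapts a construction of Reiß and Selk (2017) to convex hulls.

**Lemma A.4.** *Given $\mathcal V$, the other points of $\Pi$ form a Poisson process with intensity $\lambda$ on $\widehat K$. For bounded $\phi$ there are square-integrable martingales $S_s(\phi)$, $0\le s\le1$, of finite variation and in a common filtration, with $S_0=0$ and*

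$$S_1(\phi)=\sum_{z\in\mathcal V}\phi(z)-\int_{K\setminus\widehat K}\phi\,d\lambda.$$

*Each vertex $z$ has its own jump time, at which $S(\phi)$ jumps by $\phi(z)$, and there are no other jumps. Moreover $[S(\phi)]_1=\sum_{\mathcal V}\phi^2$ and $\langle S(\phi)\rangle_1=\int_{K\setminus\widehat K}\phi^2d\lambda$.*

*Proof.* Let $C_s=\{z\in K:v\le(1-s)g(t,w)\}$ and $K^s=\mathrm{conv}(\Pi\cup C_s)$. Let $\mathcal V^s$ be the set of extreme points of $K^s$ outside $C_s$. The sets $K^s$ decrease continuously from $K$ to $\widehat K$, and $\mathcal V^s$ increases to $\mathcal V$. For $s'\le s$ we have $K^{s'}=\mathrm{conv}(\mathcal V^s\cup C_{s'})$, so the sets $\mathcal V^s$ generate a filtration.

Let $\mathbf z$ be a finite set of points outside $C_s$, all extreme in $\mathrm{conv}(\mathbf z\cup C_s)$. Then $\mathcal V^s=\mathbf z$ exactly when $\mathbf z\subset\Pi$ and the other points lie in that hull. By the multivariate Mecke formula, given $\mathcal V^s$ the other points are Poisson on $K^s$. Hence

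$$S_s(\phi):=\sum_{\mathcal V^s}\phi-\int_{K\setminus K^s}\phi\,d\lambda=E\Big[\sum_\Pi\phi-\int_K\phi\,d\lambda\ \Big|\ \mathcal V^s\Big]$$

is a martingale. We take its right-continuous version.

The conditional variance formula gives $ES_1(1)^2=\lambda(K)-E\lambda(\widehat K)=EG$, which is the expected number of vertices. But $ES_1(1)^2$ is also the expected sum of the squared jumps of the number of points in $\mathcal V^s$. These jumps are therefore all of size one. The formulas for the variations follow. ∎

**Lemma A.5.** *Let $\xi_j=(\widehat u_j(z)-1/f(z))_{z\in\mathcal V}$. There is an event determined by $\mathcal V$, with probability tending to one, on which the following holds conditionally on $\mathcal V$. The vectors $\xi_1$ and $\xi_2$ are independent, their means are bounded entrywise by $\mu=C\ell^\beta$, and their covariance matrices have operator norm $o(1)$. All bounds are uniform over $\mathcal P$.*

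*Proof.* Tile $\mathbb R^d$ with cubes of side $\ell$. In each cube, the part of $K$ within $\ell_0$ of $\partial K$ has volume at most $C\ell^{d-1}\ell_0$, by convexity. By the remark following (A.3) and a Chernoff bound, with probability tending to one no cube contains more than $Cn\ell^{d-1}\ell_0$ vertices. Take the event on which this holds and $|\widehat K|\ge c$.

Let $\|\cdot\|$ be the gauge of $\widehat K-o$. Since $o$ is the centroid, $\|-y\|\le d\|y\|$. For $z\in\mathcal V$ and $y\in R(z,s)$, this gives

$$1-3s/2\le\|y-o\|\le1-s/2.$$

All regions in (3.1) are thus interior to $\widehat K$. Those used for $\widehat u_1$ have gauge at least $1-3J\ell/2$, and those used for $\widehat u_2$ have gauge at most $1-2J\ell$. Independence follows from Lemma A.4.

Let $\bar f(s)$ be the average of $f$ over $R(z,s)$. Then $\bar f(0)=f(z)$, and $1/\bar f$ has bounded Hölder norm of order $\beta$ on $[0,1]$. Its $J$th difference with step $\ell_j$ is therefore $O(\ell^\beta)$.

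Each count in (3.1) is Poisson with mean $\nu=n|R(z,s)|\bar f(s)\ge cn\ell^d=c(\log n)^d$. For a Poisson variable $N$ with mean $\nu$, the ratio $\nu/(1+N)$ has mean $1-e^{-\nu}$ and variance at most $C/\nu$. This gives the bound on the means.

Finally, each entry of $\xi_j$ has variance at most $C/(n\ell^d)$, and is independent of the entries for vertices farther than $C\ell$ away. The absolute row sums of the covariance matrix are thus at most $C\ell_0/\ell\to0$. ∎

### A.4: Proof of Theorem 3.1

Consider any sequence in $\mathcal P$. Note that $\sqrt M\le\sigma\le M$ and $\mu M=o(\sigma)$.

*Step 1: the linear statistics.* For $\psi=\psi_j$,

$$\widehat\Lambda(\psi)=\Lambda(\psi)+S_1(\psi/f)+\sum_{z\in\mathcal V}\psi(t_z)\xi_1(z).$$

The expected number of vertices is $EG\le C(M+B)$. Lemmas A.4 and A.5 give $S_1(\psi/f)=O_P(\sqrt{M+B})$ and

$$\widehat\Lambda(\psi)=\Lambda(\psi)+S_1(\psi/f)+o_P(\sigma+B),\qquad \widehat\Sigma(\psi)=[S(\psi/f)]_1+o_P(M+B). \tag{A.6}$$

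Consequently

$$\widehat\tau_j=\Lambda(\psi_j)/\sigma+O_P(1)+o_P(B/\sigma),\qquad j\le3. \tag{A.7}$$

Together with Lemma A.1(i)–(ii), this proves part (ii).

*Step 2: moments.* In Steps 2 and 3, assume that $B=O(\sigma)$. Let $N_I$ be the number of points in $\mathcal V_I$. Put $S_I=S(t\mathbf 1\{w\in I\}/f)$ and $U_I=S_I^2-[S_I]$. When no time is indicated, we mean $s=1$. Martingales belonging to different cubes have no common jumps, so they are orthogonal.

For $r\in\{2,5/2\}$, the Burkholder–Davis–Gundy inequality gives $E|N_I-G_I|^r\le CEN_I^{r/2}$. Hence $EN_I^r\le C(1+EG_I^r)$. A second application gives

$$E\sup_s\{S_I(s)^2+[S_I]_s\}^r\le CEN_I^r\le C(1+EG_I^r). \tag{A.8}$$

Let $\Gamma=M+\sum_I b_I^2=O(\sigma^2)$. By Lemma A.3,

$$E\sum_I(N_I^2+S_I^4+U_I^2)\le C\Gamma,\qquad \max_IEN_I\le C\sqrt\Gamma. \tag{A.9}$$

Replacing $\widehat u_j$ by $1/f$ turns $\widehat Q_I$ into $Q_I=a_I^2+2a_IS_I+U_I$. Orthogonality and (A.9) give

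$$\sum_IQ_I=A^2+O_P(\sigma+\sqrt\sigma A). \tag{A.10}$$

The function $b$ is Lipschitz and non-negative, with $\int b=O(n^{-2/d})$. So $\sup b=O(n^{-c})$. Since $b_I\le n^{2/d}\sup b$ and $\beta\ge1$, we obtain $\mu^2\max_Ib_I\to0$. It follows that

$$\mu^2\Gamma=o(\sigma),\qquad \mu\sum_IE(N_I|S_I|)\le C\mu\Big(M+\sum_Ib_I^{3/2}\Big)=o(\sigma), \tag{A.11}$$

where we used $E(N_I|S_I|)\le C(1+EG_I^2)^{3/4}$.

*Step 3: estimated weights in the quadratic statistic.* Let $D_I=\widehat Q_I-Q_I$. For any signs $\varsigma_I$, expansion gives

$$\sum_I\varsigma_ID_I=\gamma'(\xi_1+\xi_2)+\xi_1'H\xi_2.$$

Here $\gamma_z=\varsigma_It_z\{a_I+S_I-t_z/f(z)\}$ for $z\in\mathcal V_I$, and $H_{zz'}=\varsigma_It_zt_{z'}$ for distinct $z,z'\in\mathcal V_I$. All other entries are zero, and $\gamma$ and $H$ are determined by $\mathcal V$. By Lemma A.5, the conditional $L_2$ norm of this sum is at most

$$2\mu\|\gamma\|_1+\mu^2\sum N_I^2+o(1)\Big\{\|\gamma\|_2+\mu\Big(\sum N_I^3\Big)^{1/2}+\Big(\sum N_I^2\Big)^{1/2}\Big\}.$$

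From (A.9) and (A.11),

$$\mu\|\gamma\|_1\le\mu A\Big(\sum N_I^2\Big)^{1/2}+\mu\sum N_I(|S_I|+L)=o_P(\sqrt\sigma A+\sigma),$$

$$\|\gamma\|_2^2\le C\sum N_I(a_I^2+S_I^2+1)=O_P(\sigma A^2+\sigma^2).$$

Also $\mu^2\sum N_I^2=o_P(\sigma)$, $\mu^2\sum N_I^3=O_P(\mu^2\Gamma^{3/2})=o_P(\sigma^2)$, and $\sum N_I^2=O_P(\sigma^2)$. The conditional norm is thus $o_P(\sigma+\sqrt\sigma A)$, uniformly in the signs. Take all signs positive, and then average the second moment over independent random signs. This yields

$$\Big|\sum_ID_I\Big|+\Big(\sum_ID_I^2\Big)^{1/2}=o_P(\sigma+\sqrt\sigma A). \tag{A.12}$$

*Step 4: part (iii).* By passing to subsequences, we may assume that $B/\sigma\to\infty$ or $B=O(\sigma)$. In the first case $\widehat\tau_3\to\infty$ in probability, by (A.7).

In the second case, Lemma A.1(iii) gives $A^2/\sigma\to\infty$. Then $\sum\widehat Q_I=A^2(1+o_P(1))$ by (A.10) and (A.12). Since $|\widehat Q_I|\le2a_I^2+S_I^2+|U_I|+|D_I|$,

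$$\min(\widehat Q_I^2,\sigma^2/16)\le\sigma a_I^2+6(S_I^4+U_I^2+D_I^2).$$

Hence $\widehat\tau_4\ge(1/2+o_P(1))A^2/\sigma\to\infty$.

*Step 5: part (i).* Take any sequence in $\mathcal P_0$, so that $A=B=0$. For each $j$ we find $\mathcal E_j>0$ with $E\mathcal E_j\le1$ and $\widehat\tau_j=\log\mathcal E_j+o_P(1)$. Markov's inequality then gives $P\{\widehat\tau_j\ge\log(4/\alpha)\}\le\alpha/4+o(1)$, which proves (i).

For $j\le3$, let $\mathcal E_j$ be the terminal value of the stochastic exponential of $S/\sigma$, where $S=S(\psi_j/f)$. The jumps of $S/\sigma$ are at most $L/\sigma$ in size, so the exponential is a positive supermartingale. Its logarithm is

$$S_1/\sigma-[S]_1/(2\sigma^2)+O_P(M/\sigma^3),$$

and (A.6) applies.

For $j=4$, let $T$ be the first time that $\max_I\{S_I(s)^2+[S_I]_s\}\ge\sigma/4$. By (A.8) with $r=5/2$ and Lemma A.3, this maximum is $O_P(M^{2/5})=o_P(\sigma)$ uniformly in $s$. Hence $P(T\le1)\to0$ and $\max_I|U_I|=o_P(\sigma)$.

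The product $\prod_I\{1+U_I(s\wedge T)/\sigma\}$ is a local martingale, because its factors have finite variation and no common jumps. It is positive, because the jumps of $S_I$ are bounded. Let $\mathcal E_4$ be its terminal value. Since $\sum U_I^2=O_P(\sigma^2)$,

$$\log\mathcal E_4=\sum_IU_I/\sigma-\sum_IU_I^2/(2\sigma^2)+o_P(1).$$

This equals $\widehat\tau_4+o_P(1)$ by (A.12). ∎

### A.5: Proof of Theorem 3.2

Here $\sigma=\sqrt M$, and constants may depend on $g$. Let $S=S(\psi_j/f)$. Its jumps are bounded, and $[S]_1-\langle S\rangle_1=S_1(\psi_j^2/f^2)=O_P(\sqrt M)$. By (A.6) and the martingale central limit theorem, it suffices to show that $E\langle S\rangle_1\asymp M$ and $\langle S\rangle_1=E\langle S\rangle_1+o_P(M)$.

Put $h=n^{-2/d}$. The tangent plane of $g$ at $(t,w)$, lowered by $h$, cuts from $K$ a cap of volume at most $Ch^{d/2}=C/n$. This cap is empty with probability at least $c$, and then $g-\widehat g\ge h$ at $(t,w)$. With Lemma A.3, this gives $E\langle S\rangle_1\asymp M$.

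Write $\langle S\rangle_1/M=\int_{\mathcal B}Y$, where

$$Y(t,w)=\frac nM\,\psi_j(t)^2\int_{\widehat g}^{g}f^{-1}dv\le Le/h.$$

For $x\ge1$, take $y=xh$ and $r=x^{-1/(k+1)}h$ in (A.5). Combined with the bound on $E\int e\,dw$, this gives

$$h^{-1}E\int(e-xh)_+\,dw\le C\min\{\rho^{-2}x^{-1/(k+1)},\ \rho^{-2/d}\}.$$

Hence $\sup_nE\int(Y-x)_+\to0$ as $x\to\infty$. It remains to treat $\int\min(Y,x)$ for fixed $x$.

Let $Y^\varepsilon(t,w)$ be computed using only the points whose mix is within $\varepsilon$ of $w$. Fix an interior point $(t,w)$, and let $l$ be an affine function supporting $\widehat g$ there. The points that determine $\widehat g(t,w)$ lie over $\{l\le g\}$. Since $\widehat g$ is concave and consistent, $l$ converges in probability to the tangent plane of $g$. That plane strictly exceeds $g$ wherever $|w'-w|\ge\varepsilon$. Thus $P\{Y(t,w)\ne Y^\varepsilon(t,w)\}\to0$.

Values of $Y^\varepsilon$ at mixes more than $2\varepsilon$ apart are independent. So $\int\min(Y^\varepsilon,x)$ has variance at most $Cx^2\varepsilon^k$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

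### A.6: Proof of Theorem 4.1

We compare mixtures over the null and the alternative, following the general method of Ingster and Suslina (2003).

*A family of frontiers.* In terms of the unscaled ratios $w$ in (2.1), let $g_0$ be a large constant, plus the input ratios, minus the output ratios, minus a small multiple of $|w|^2$. Then $g_0$ is positive and has negative definite Hessian. On the window, $x^1g_0$ has strictly positive derivatives in the inputs and strictly negative derivatives in $y^1,\dots,y^{q-1}$.

The same holds for $x^1g$ when $g$ is concave and $C^1$-close to $g_0$. The non-negative points below all tangent planes of $x^1g$ then form a convex, freely disposable production set with frontier $g$. It is a cone if $g$ does not depend on $t$.

Let $\varphi$ be a small positive multiple of the square of a smooth, even, non-zero function with compact support in $(-1/2,1/2)^k$. For a small constant $\epsilon$, we may assume that $\|\varphi\|_{C^2}\le\epsilon$ and $|\nabla\varphi|^2\le\epsilon\varphi$. On each of the $m^k$ cubes, with center $w_I$ and local coordinate $\omega=m(w-w_I)$, put

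$$g(t,w)=g_0(w)+m^{-2}\varphi(\omega)\,(\zeta+\eta'\omega+st-s^2t^2). \tag{A.13}$$

The parameters $|\zeta|\le d$, $\eta\in[-1,1]^k$ and $|s|\le1/4$ may differ between cubes.

The Hessian in $w$ is uniformly negative definite, $g_{tt}=-2m^{-2}s^2\varphi$, and $|\nabla_wg_t|^2\le2\epsilon|g_{tt}|$. So $g$ is concave for small $\epsilon$. It satisfies CRS if all $s=0$, and is non-decreasing in $t$ if all $s\ge0$. Moreover,

$$\Delta\ge c\,m^{-2}\times(\text{average of }|s|\text{ over the cubes}). \tag{A.14}$$

Let the statistician observe a Poisson process on $K$ with intensity $\nu n$, where $\nu$ is a large constant. In part (iii) the null intensity will be slightly perturbed. With probability tending to one the process has at least $n$ points, and $n$ of them chosen at random form an iid sample. It therefore suffices to make the two Poisson mixtures merge in total variation.

*Parts (i) and (ii).* Let $\delta=C\varepsilon_nm^2$, and draw the parameters independently across cubes. With probability $1/2$, set $(\zeta,\eta,s)=(d,0,0)$. Otherwise, draw $\zeta$ from a smooth density $\pi$ on $\mathbb R$ supported in $[-1,1]$, draw $\eta$ uniformly, and set

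- $s=0$ under the null;
- $s=\delta$ under the alternative in (i);
- $s=\pm\delta$ with equal probabilities under the alternative in (ii).

By (A.14), $\Delta\ge\varepsilon_n$ with prior probability tending to one under both alternatives.

Only points with $y=m^2(v-g_0(w))/\varphi(\omega)\in[-d,d]$ carry information. In the coordinates $(t,\omega,y)$ of one cube, their intensity below the frontier is $\nu nm^{-d}\varphi(\omega)$, which is bounded. Let $\mathbb Q$ be their law at the parameter $(d,0,0)$. At the other parameters, the likelihood ratio is

$$e^{\lambda_1(d-\zeta+s^2/3)}\,\mathbf 1\big\{\zeta\ge\max_i(h_i-st_i+s^2t_i^2)\big\},\qquad h_i=y_i-\eta'\omega_i,$$

where $\lambda_1=2\nu nm^{-d}\int\varphi$ and an empty maximum is $-\infty$.

Put $\Phi(x)=\int_x^\infty e^{\lambda_1(d-\zeta)}\pi(\zeta)\,d\zeta$. This function and its first two derivatives are bounded. Averaging the likelihood ratio over $(\zeta,\eta)$ gives

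$$p_s=E_\eta\,\Phi\big(\max_i(h_i-st_i)\big)+O(s^2),$$

uniformly in the configuration. The null mixture has $\mathbb Q$-density $(1+p_0)/2\ge1/2$.

In (i), $|p_\delta-p_0|\le C\delta$. The $\chi^2$ divergence for one cube is therefore at most $C\delta^2$.

In (ii), suppose that $|h_i-h_j|>2\delta$ for all $i\ne j$. Then one index attains the maximum for all $|s|\le\delta$, and the second difference of $\Phi(\max_i(h_i-st_i))$ in $s$ is $O(\delta^2)$. In all other cases it is $O(\delta)$. Hence

$$\big|\tfrac12(p_\delta+p_{-\delta})-p_0\big|\le C\delta^2+C\delta\sum_{i<j}q_{ij},\qquad q_{ij}=P_\eta(|h_i-h_j|\le2\delta).$$

Under $\mathbb Q$, the number of points has bounded moments. Given that number, the points are iid, $\omega_i$ has a bounded density, and $y_i$ is uniform and independent of $\omega_i$. We have

$$q_{12}\le\min(1,C\delta/|\omega_1-\omega_2|),\qquad E(q_{12}\mid\omega_1,\omega_2)\le C\delta.$$

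Thus $Eq_{12}^2\le C\delta^2$ for $k\ge2$, and $Eq_{12}^2\le C\delta^2\log(1/\delta)$ for $k=1$. The $\chi^2$ divergence for one cube is at most $C\delta^4$ or $C\delta^4\log(1/\delta)$, respectively.

In each case the hypothesis on $\varepsilon_n$ gives $M\chi^2\to0$. The cubes are independent, so the total divergence is $(1+\chi^2)^M-1\to0$.

*Part (iii).* Now let $m$ be the largest integer with $c_2m^{-2-\beta}\ge\varepsilon_n$, and put $\delta=c_1m^{-\beta}$. Here $c_1$, and then $c_2$, are small constants. The hypothesis gives $n^2m^{-d}\to0$. In each cube, take $\eta=0$ and draw $\zeta$ uniformly on $[-1,1]$.

Under the alternative, put $s=\delta(1-\zeta^2)$. By (A.14), $\Delta\ge\varepsilon_n$ with probability tending to one. The map $\zeta\mapsto\zeta+st-s^2t^2$ is a smooth increasing bijection of $[-1,1]$. Write the density of the image of $\zeta$ as $\{1+\vartheta(t,\cdot)\}/2$. Then $\vartheta$ and its derivatives in $t$ are $O(\delta)$, and $E\vartheta(t,\zeta)=0$.

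Under the null, put $s=0$ and use the intensity

$$\nu n\big[1+\vartheta(t,\zeta)\,\Upsilon\big(\omega,\ m\{v-g_0(w_I)\}\big)\big].$$

Here $\Upsilon$ is a fixed smooth cutoff with compact support in $(-1/2,1/2)^k\times\mathbb R$, equal to one on the band $\{\varphi>0,\ |y|\le1\}$. The perturbation has derivatives of order $i$ bounded by $C\delta m^i$. So the normalized density satisfies Assumption 2.2 when $c_1$ is small.

The two mixtures have the same mean intensity. In the band, both equal $\nu n\int_y^1\frac12\{1+\vartheta(t,\zeta)\}\,d\zeta$. Elsewhere below the frontier, both equal $\nu n$.

In each cube, the processes can differ only on the support of the cutoff, where the total intensity is at most $\theta=Cnm^{-k-1}$. A Poisson process of total intensity at most $\theta\le1$ is within $\theta^2$, in total variation, of the process with the same intensity and at most one point. The law of the latter is affine in the intensity. So the two mixtures differ by at most $2\theta^2$ in each cube, and by at most $Cn^2m^{-d}\to0$ in total. ∎
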